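\documentclass[12pt]{article}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tG}{\widetilde G}
\newcommand{\tD}{\widetilde D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eN}{\varepsilon_N}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator*{\Res}{Res}

\title{The limits of estimating spillovers from an imprecisely measured network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spillover estimates usually rest on a network survey that misses some links and records others in error. \citet{hardy} correct for both errors by combining a beta-binomial model of true degrees with a parametric model of outcomes. This paper determines how well one can do without the outcome model. We consider one sparse directed network of $N$ subjects, with a known beta-binomial in-degree distribution, uniformly drawn influencers and independent reporting errors. Mean outcomes are bounded but otherwise arbitrary functions of exposure and true degree. We find the minimax mean squared error of the average indirect effect up to constant factors, over all estimators and all treatment assignments based on the reported network. It is of order $1/N$ exactly when the share of missed links is below an explicit threshold, which lies between one half and one and depends only on the overdispersion of degrees. Above the threshold it is $N^{-\omega}$ times a power of $\log N$, with both exponents in closed form. These rates are attained with unknown error rates, including for binary outcomes. Independent assignment with a fixed treatment probability has a strictly lower threshold. Assuming normal errors does not move the threshold.
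\end{abstract}

\section{Introduction}

Many field experiments are run to learn how a treatment affects the peers of those who receive it. Examples include deworming \citep{miguel} and information about insurance \citep{cai}. A standard analysis sorts subjects into exposure conditions according to their own treatment and whether any of their contacts is treated \citep{aronow}. When the contacts are misreported, so are the conditions.

\citet{hardy} show that a single noisy measurement of the network can still be enough. They assume that true degrees are beta-binomial, with parameters chosen by the researcher, and that links are dropped and added at random. They prove identification and consistency when outcomes are normal with a mean that is linear in the true degree, and they exclude binary outcomes. True degrees are never observed, so the outcome model is hard to check. It is natural to ask whether it can be removed, and at what cost.

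In this paper we answer that question for the average indirect effect in one large sparse population. We keep the degree and error models of \citet{hardy}, take influencers to be drawn uniformly from the population, and allow any bounded mean outcomes. Let $p$ be the probability that a link is missed, and let $1/(1-\theta)$ be the limiting ratio of the variance of true degrees to their mean. We show that some design and estimator have worst-case mean squared error of order $1/N$ if and only if
\begin{equation}\label{eq:threshold}
4(1-p)(1-\theta p)>\theta .
\end{equation}
When (\ref{eq:threshold}) fails we give the exact slower rate, including its logarithmic factor. The lower bound covers every design that uses the reported network, and holds for binary outcomes with known error rates. The matching upper bound does not need the error rates. The mean degree affects the rate only through the logarithm, and a bounded expected number of spurious links per subject does not affect it at all.

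We also find the rate under independent random assignment, the design that \citet{hardy} study. For a range of $p$, no fixed treatment probability gives the rate $1/N$, although a design that consults the noisy network does. Finally, (\ref{eq:threshold}) remains necessary when outcomes are known to be normal. Beyond the threshold, then, parametric precision in their model depends on linearity in degree.

Three strands of earlier work are closely related. The first concerns spillovers on mismeasured networks. \citet{li} give moment estimators for the same exposure conditions when degrees grow, learning the error rates from three replicates of the network. \citet{zhang} obtains nonparametric identification from two network measurements when degrees are bounded. \citet{weinstein} take a Bayesian approach, and \citet{hayes} study parametric peer effects on noisy low-rank networks. We know of no earlier minimax rate for the present problem. The second strand is minimax theory over designs and estimators when the network is known \citep{kandiros,karwa26}. Like \citet{kandiros}, we let the least favorable outcomes depend on the design. Our design is a relative of independent-set designs, which fix the treatments around focal subjects \citep{karwa18}.

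The third strand supplies our main tool. \citet{moitra}, \citet{psw} and \citet{de} observed that undoing random erasures amounts to continuing a generating function out of a disc. \citet{psw} found a transition at erasure probability one half and the rate beyond it up to logarithms, and \citet{pw} develop the method further. Here the experimenter moves the disc by choosing how many subjects to treat, and the function is needed at two points that pull the disc in opposite directions. To remove the logarithmic gap we borrow a device of \citet{szehr}.

Section \ref{sec:model} sets out the model, and Section \ref{sec:disc} describes what the reported network reveals. Section \ref{sec:results} states the results and gives the estimator. Section \ref{sec:app} evaluates the formulas for an insurance experiment, and Section \ref{sec:disc2} discusses their scope. Proofs are in the appendices.

Our notation follows \citet{hardy} where possible. Subject $i\in\{1,\dots,N\}$ has treatment $t_i\in\{0,1\}$ and outcome $y_i$, and $\bar t$ is the treated share. The true network has $G_{ji}=1$ if $j$ influences $i$, and $\tG$ is the reported network. Their $i$th columns are $G_i$ and $\tG_i$, with in-degrees $D_i$ and $\tD_i$. The letters $C$ and $c$ without subscripts are positive constants that may change from line to line. They, and the constants implied by $O$, $\lesssim$ and $\asymp$, depend only on the fixed parameters $\theta,r,p,\lambda$ defined below and, under independent assignment, on the treatment probability. All bounds are for large $N$.

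\section{Spillovers in an experiment with a mismeasured network}\label{sec:model}

\subsection{The true and reported networks}

Fix $\theta,p\in(0,1)$, $r>0$ and $\lambda\ge0$. Each subject independently draws $\xi_i\sim\mathrm{Beta}(r,N(1-\theta)/\theta)$. Given these draws, the entries $G_{ji}$, $j\ne i$, are independent Bernoulli$(\xi_i)$. In-degrees are therefore beta-binomial.\footnote{In terms of the density $\mu$ and overdispersion $\rho$ of \citet{hardy}, $N\rho\to\theta/(1-\theta)$ and $\mu/\rho\to r$. Their consistency argument lets the number of networks grow, whereas we let one network grow.} As $N$ grows their distribution tends to the negative binomial law $\mathrm{NB}(r,\theta)$,
\[
w_d=\binom{d+r-1}{d}(1-\theta)^r\theta^d\asymp(1+d)^{r-1}\theta^d,
\]
which has mean $\bar d=r\theta/(1-\theta)$. The reported network omits each link with probability $p$ and includes each non-link with probability $q=\lambda/N$, all independently.

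\subsection{Designs, exposure conditions and outcomes}

A \emph{design} is any rule, possibly random, that chooses $\mathbf t$ from $\tG$ alone. \emph{Independent assignment} treats each subject with a fixed probability $\pi\in(0,1)$ and ignores $\tG$. The exposure condition $C_i$ of an untreated subject is $c_{00}$ if $\mathbf t'G_i=0$ and $c_{01}$ otherwise. Treated subjects are likewise in $c_{10}$ or $c_{11}$.

Given $(G,\tG,\mathbf t)$, outcomes are independent and the law of $y_i$ depends only on $(C_i,D_i)$. Write $m_{00}(d),\dots,m_{11}(d)$ for the means of these laws. The class $\mathcal F$ contains all families of laws with means in $[0,1]$ and variances at most one. Its subclass $\mathcal F_{\rm bin}$ has binary outcomes, and $\mathcal F_{\rm norm}$ has normal outcomes with variance one. The researcher observes $(\tG,\mathbf t,\mathbf y)$. The target is the average indirect effect among subjects who can be exposed,
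\[
\tau=E[\delta(D_i)\mid D_i\ge1],\qquad \delta(d)=m_{01}(d)-m_{00}(d).
\]

\section{Characterizing what the reported network reveals}\label{sec:disc}

For a given subject, let $J$, $H$ and $X$ count the reported true links, the missed links and the spurious links. Thus $D=J+H$ and $\tD=J+X$. Under their limiting law $P_\infty$, we have $D\sim\mathrm{NB}(r,\theta)$, $J\mid D\sim\mathrm{Bin}(D,1-p)$, and an independent $X\sim\mathrm{Poisson}(\lambda)$. Put $v_n=P_\infty(\tD=n)$ and $\eN=(\log N)^8/N$. Lemma \ref{lem:approx} in Appendix \ref{app:prelim} shows that $v_n\asymp(1+n)^{r-1}\tilde\theta^n$, where $\tilde\theta=\theta(1-p)/(1-\theta p)$. It also gives
\begin{equation}\label{eq:g}
\tau=\frac{g(\theta)-g(0)}{1-w_0}+O(\eN),\qquad\text{where}\quad g(z)=\sum_{d\ge0}w_d\,\delta(d)\,(z/\theta)^d .
\end{equation}
The function $g$ is analytic in the unit disc.

Suppose that a share $\pi$ of subjects is treated. Call an untreated subject \emph{shielded} if none of her reported influencers is treated. In the limit, a shielded subject is unexposed with probability $(1-\pi)^H$, and an ordinary untreated subject with probability $(1-\pi)^D$. At reported degree $n$, the mean outcome of ordinary subjects therefore exceeds that of shielded ones by $T_n/v_n$, where
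\[
T_n=E_\infty\big[\delta(D)\{(1-\pi)^H-(1-\pi)^D\}\one\{\tD=n\}\big].
\]
The binomial theorem gives
\begin{equation}\label{eq:gf}
E_\infty\big[\delta(D)(1-\pi)^Hu^{J}\big]=g\big(\theta p(1-\pi)+\theta(1-p)u\big).
\end{equation}
Hence, for any $R>0$ and with $x=\theta p(1-\pi)$ and $s=\theta(1-p)R$, we have the identity of power series
\begin{equation}\label{eq:T}
\sum_nT_n(R\zeta)^n=e^{\lambda(R\zeta-1)}\big\{g(x+s\zeta)-g(x+(1-\pi)s\zeta)\big\}.
\end{equation}
So the contrasts $T_n$ determine every derivative of $g$ at $x$, and with them $g(\theta)-g(0)$.

Precision depends on how many subjects of high reported degree are shielded. If a share of order $\beta^n$ is shielded at degree $n$, then $T_n$ can be estimated with variance of order $v_n\beta^{-n}/N$. The noise in the coefficients of (\ref{eq:T}) grows geometrically once $R$ exceeds $(\beta/\tilde\theta)^{1/2}$. We therefore set
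\[
R=(\beta/\tilde\theta)^{1/2},\qquad s=s_*\sqrt\beta,\qquad s_*=\sqrt{\theta(1-p)(1-\theta p)} .
\]
Independent assignment has $\beta=1-\pi$, while a design that uses $\tG$ can have $\beta=1$. In effect, the experiment measures $g$ on the disc with center $x$ and radius $s$. Note that $\theta(1-p)<s_*<1-\theta p$, so the closure of this disc lies inside the unit disc.

The cost of extrapolating from the disc to $0$ and $\theta$ is described by the following quantities. With $u_\pm=\artanh(x\pm s)$, let
\[
a=\tanh\frac{u_++u_-}2,\qquad b=\tanh\frac{u_+-u_-}2,\qquad\phi(z)=\frac{z-a}{1-az}.
\]
The map $\phi$ preserves the unit disc and has $\phi(x\pm s)=\pm b$, so it carries our disc onto $\{|z|<b\}$. Define
\[
\alpha=\max\{|\phi(0)|,|\phi(\theta)|\},\qquad\omega(x,s)=\frac{\log\alpha}{\log b}.
\]
Then $\omega(x,s)>1$ exactly when the open disc contains both $0$ and $\theta$.

\section{The best attainable precision}\label{sec:results}

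\subsection{Optimal rates}

All of our rates are expressed through
\[
\Psi_N(\omega)=\begin{cases}N^{-1},&\omega>1,\\ N^{-1}(\log N)^r,&\omega=1,\\ N^{-\omega}(\log N)^{(2-\omega)r-1},&\omega<1.\end{cases}
\]
Define $\ell>0$ and $\omega^*>0$ by
\begin{equation}\label{eq:omega}
\cosh\ell=\frac1\theta,\qquad\omega^*=\frac{\ell}{\operatorname{arsinh}(s_*^{-1}\sinh\ell)-\ell}.
\end{equation}
Since $\sinh2\ell=2\theta^{-1}\sinh\ell$, we have $\omega^*>1$ if and only if $s_*>\theta/2$. This is condition (\ref{eq:threshold}), or equivalently
\[
p<p^*=\frac{1+\theta-\sqrt{\theta^2+(1-\theta)^2}}{2\theta}.
\]
Because $s_*>\theta(1-p)$, the threshold $p^*$ exceeds one half.

\begin{prop}\label{prop:all}
In the model of Section \ref{sec:model},
\[
\inf_{\rm designs}\ \inf_{\hat\tau}\ \sup_{\mathcal F}E(\hat\tau-\tau)^2\asymp\Psi_N(\omega^*).
\]
The lower bound holds over $\mathcal F_{\rm bin}$ with $\theta,r,p,\lambda$ all known. The upper bound is attained by a design and estimator that are given only $\theta$ and $r$.
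\end{prop}
\begin{proof}See Appendices \ref{app:lower} and \ref{app:upper}.\end{proof}

In particular, $\tau$ can be estimated consistently from binary outcomes at every $p<1$.\footnote{\citet{hardy} regard binary outcomes as outside the reach of their mixture model. We need only conditional means, and we learn the error rates from the distribution of reported degrees, on which their likelihood conditions.} As $\theta\to0$, degrees lose their overdispersion and $p^*\to1$. As $\theta\to1$, we have $p^*\to1/2$ and $\omega^*\to(1-p)/p$, which are the threshold and exponent of \citet{psw} for population recovery.

For $p\ge p^*$ the design that attains the bound treats the share
\begin{equation}\label{eq:pistar}
\pi^*=1-\frac{x^*}{\theta p},\qquad x^*=s_*\frac{\sinh(\ell/\omega^*)}{\sinh\ell}.
\end{equation}
This share balances two difficulties. If more subjects are treated, well-connected subjects are nearly always exposed through missed links, and $g(\theta)$ is hard to learn. If fewer are treated, it is hard to learn $g(0)$, which separates true isolates from subjects whose links were all missed.

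\begin{prop}\label{prop:bern}
Under independent assignment with fixed probability $\pi\in(0,1)$,
\[
\inf_{\hat\tau}\sup_{\mathcal F}E(\hat\tau-\tau)^2\asymp\Psi_N(\omega_\pi),\qquad\omega_\pi=\omega\big(\theta p(1-\pi),\,s_*\sqrt{1-\pi}\big).
\]
Again the lower bound holds over $\mathcal F_{\rm bin}$, and the upper bound does not require $p$ or $\lambda$. Some $\pi$ has $\omega_\pi>1$ if and only if $2(1-p)(1-\theta p)>\theta p$, which is strictly stronger than (\ref{eq:threshold}). If $p\ge p^*$, then $\omega_\pi<\omega^*$ for every $\pi$.
\end{prop}
\begin{proof}See Appendices \ref{app:lower} and \ref{app:upper} for the rate, and Lemma \ref{lem:geom} for the comparisons.\end{proof}

The next result restores the normal errors of \citet{hardy} but not their linear mean.

\begin{prop}\label{prop:norm}
With $\theta,r,p,\lambda$ known,
\[
N^{-1/3}\,\Psi_{N^{2/3}}(\omega^*)\lesssim\inf_{\rm designs}\ \inf_{\hat\tau}\ \sup_{\mathcal F_{\rm norm}}E(\hat\tau-\tau)^2\lesssim\Psi_N(\omega^*).
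\]
Hence the minimax risk for normal outcomes is $O(1/N)$ if and only if $p<p^*$.
\end{prop}
\begin{proof}See Appendix \ref{app:lower}. The upper bound follows from Proposition \ref{prop:all}.\end{proof}

\subsection{Estimation}\label{sec:est}

The procedure behind Proposition \ref{prop:all} has four steps. If a step cannot be carried out, it assigns treatment arbitrarily and reports zero.

\begin{enumerate}
\item \emph{Error rates.} Using the reported degrees of the first $\lfloor N/2\rfloor$ subjects, solve the sample versions of
\[
E_\infty\tD=(1-p)\bar d+\lambda,\qquad\mathrm{Var}_\infty\tD-E_\infty\tD=(1-p)^2\bar d^2/r
\]
for $\hat p\in(0,1)$ and $\hat\lambda$, replacing a negative $\hat\lambda$ by zero. The later steps use these estimates in place of $p$ and $\lambda$.

\item \emph{Design.} If $p\ge p^*$, take $x=x^*$. Otherwise take the midpoint of the nonempty interval $(\max\{\theta-s_*,0\},\min\{s_*,\theta p\})$, for which $\omega(x,s_*)>1$. Set $\pi=1-x/(\theta p)$ and $\beta=1$. Among the subjects not used in step 1, choose by index two disjoint sets $S$ and $U$, each of size $\lfloor(1-\pi)N/(4+2\bar n)\rfloor$, where $\bar n$ is the mean reported degree in step 1. Withhold treatment from $S$, from $U$ and from all reported influencers of $S$. Treat $\lfloor\pi N\rfloor$ of the other subjects at random.

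\item \emph{Weights.} Let $k$ be the least integer with $b^{2k}\le1/(N\log^rN)$, and let $L=\log^2N$. Define
\[
K_{z_0}(z)=\frac{1-\{\phi(z_0)/\phi(z)\}^k}{z-z_0},\qquad\kappa_j=\Res_{z=a}\Big(\frac{z-x}{s}\Big)^j\{K_\theta(z)-K_0(z)\},
\]
\begin{equation}\label{eq:gamma}
\gamma_n=e^\lambda\sum_{j\ge n}\frac{(-\lambda)^{j-n}}{(j-n)!}\,\frac{R^j\kappa_j}{1-(1-\pi)^j}\quad(n\ge1),\qquad\gamma_0=0 .
\end{equation}

\item \emph{Contrast.} With $Z_i=y_i\gamma_{\tD_i}\one\{\tD_i\le L\}$, report
\[
\hat\tau=\frac1{1-w_0}\Big(\frac1{|U|}\sum_{i\in U}Z_i-\frac1{|S|}\sum_{i\in S}Z_i\Big),
\]
truncated to $[-1,1]$.
\end{enumerate}

Under independent assignment, skip step 2 and use $x=\theta p(1-\pi)$ and $\beta=1-\pi$. Let $U$ be the untreated subjects not used in step 1. Replace the average over $S$ by the average over $U$ of $Z_i\one\{\mathbf t'\tG_i=0\}/P(\mathbf t'\tG_i=0\mid\tD_i,\mathbf t)$. The denominator is a known hypergeometric probability.

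\section{Illustration: insurance information among farmers}\label{sec:app}

\citet{hardy} reanalyze the experiment of \citet{cai}, which covers about 5000 households. They set $\rho=0.0005$, which corresponds to $\theta\approx5/7$. At this value $p^*\approx0.66$, and the threshold for independent assignment is about $0.61$.

Their estimates of $p$ are $0.097$, $0.185$ and $0.872$ for the weak, general and strong definitions of a link. The first two lie well below both thresholds. The strong definition, which keeps only reciprocated nominations, lies well above. For it, (\ref{eq:omega}) and (\ref{eq:pistar}) give $\omega^*\approx0.58$ and $\pi^*\approx0.35$, while independent assignment with $\pi=1/4$ gives $\omega_\pi\approx0.46$.

These figures take the fitted model at face value, and they are asymptotic exponents rather than standard errors. They do point to an asymmetry in how links should be defined. Discarding doubtful links can worsen the rate of convergence, whereas keeping a bounded number of spurious ones affects only the constant.

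\section{Discussion}\label{sec:disc2}

In the model studied here, the outcome assumptions of \citet{hardy} are unnecessary for consistency. With a suitable design they are also unnecessary for the parametric rate when $p<p^*$. For $p\ge p^*$, no design or estimator recovers that rate without them. Requiring mean outcomes to be increasing and concave in degree does not change the exponent either, as we show at the end of Appendix \ref{app:lower}.

The results have three limits. The upper bounds take the true degree distribution as given. The lower bound over all designs relies on missed influencers being spread uniformly over the population. If they were confined to known villages, the researcher could vary the treated share across villages, and that bound would not apply. Lastly, for normal outcomes we have located the threshold but have only bracketed the exponent beyond it, between $\omega^*$ and $(1+2\omega^*)/3$.

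\begin{thebibliography}{99}\small
\bibitem[Aronow and Samii(2017)]{aronow} Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11, 1912--1947.
\bibitem[Cai et~al.(2015)]{cai} Cai, J., de Janvry, A. and Sadoulet, E. (2015). Social networks and the decision to insure. \emph{American Economic Journal: Applied Economics} 7(2), 81--108.
\bibitem[De et~al.(2017)]{de} De, A., O'Donnell, R. and Servedio, R. (2017). Sharp bounds for population recovery. arXiv:1703.01474.
\bibitem[Hardy et~al.(2019)]{hardy} Hardy, M., Heath, R. M., Lee, W. and McCormick, T. H. (2019). Estimating spillovers using imprecisely measured networks. arXiv:1904.00136.
\bibitem[Hayes and Levin(2026)]{hayes} Hayes, A. and Levin, K. (2026). Estimating peer effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
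\bibitem[Kandiros et~al.(2026)]{kandiros} Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.
\bibitem[Karwa and Airoldi(2018)]{karwa18} Karwa, V. and Airoldi, E. M. (2018). A systematic investigation of classical causal inference strategies under mis-specification due to network interference. arXiv:1810.08259.
\bibitem[Karwa and Airoldi(2026)]{karwa26} Karwa, V. and Airoldi, E. M. (2026). Minimax designs and estimators for causal inference under network interference. arXiv:2611.08560.
\bibitem[Li et~al.(2021)]{li} Li, W., Sussman, D. L. and Kolaczyk, E. D. (2021). Causal inference under network interference with noise. arXiv:2105.04518.
\bibitem[Miguel and Kremer(2004)]{miguel} Miguel, E. and Kremer, M. (2004). Worms: identifying impacts on education and health in the presence of treatment externalities. \emph{Econometrica} 72, 159--217.
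\bibitem[Moitra and Saks(2013)]{moitra} Moitra, A. and Saks, M. (2013). A polynomial time algorithm for lossy population recovery. \emph{Proceedings of FOCS}.
\bibitem[Polyanskiy et~al.(2017)]{psw} Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. arXiv:1702.05574.
\bibitem[Polyanskiy and Wu(2019)]{pw} Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem[Stein(1993)]{stein} Stein, E. M. (1993). \emph{Harmonic Analysis}. Princeton University Press.
\bibitem[Szehr and Zarouf(2021)]{szehr} Szehr, O. and Zarouf, R. (2021). Explicit counterexamples to Sch\"affer's conjecture. \emph{Journal de Math\'ematiques Pures et Appliqu\'ees} 146, 1--30.
\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
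\bibitem[Walsh(1935)]{walsh} Walsh, J. L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.
\bibitem[Weinstein and Nevo(2025)]{weinstein} Weinstein, B. and Nevo, D. (2025). Bayesian estimation of causal effects using proxies of a latent interference network. arXiv:2505.08395.
\bibitem[Zhang(2020)]{zhang} Zhang, L. (2020). Spillovers of program benefits with missing network links. arXiv:2009.09614.
\end{thebibliography}

\appendix

\section{Preliminary lemmas}\label{app:prelim}

The first lemma connects the finite network to $P_\infty$. Recall that $L=\log^2N$, so $\eN=L^4/N$. For $|\delta|\le1$, put
\[
\bar\delta_i=E[\delta(D_i)\one\{C_i=c_{00}\}\mid\tG,\mathbf t],\qquad h_n=E_\infty[\delta(D)(1-\bar t)^H\one\{\tD=n\}],
\]
where $\bar t$ is held fixed in the second expectation.

\begin{lemma}\label{lem:approx}
(i) Locally uniformly in $(p,\lambda)$, we have $v_n\asymp(1+n)^{r-1}\tilde\theta^n$ and $E_\infty[D\mid\tD=n]\lesssim1+n$.

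(ii) $D_i$ and $\tD_i$ have exponential tails, uniformly in $N$. For $n\le L$, we have $P(\tD_i=n)=v_n(1+O(\eN))$, and the laws of $(J,H)$ given $\tD=n$ under $P$ and $P_\infty$ differ by $O(\eN)$ in total variation.

(iii) Under any design, the columns of $G$ are independent given $(\tG,\mathbf t)$. Suppose $i$ is untreated and reports $n_1$ treated and $n_0$ untreated influencers, with $n=n_0+n_1\le L$. Then
\[
\bar\delta_i=\frac{\lambda^{n_1}n_0!}{n!}\,\frac{h_{n_0}}{v_n}+O(\eN).
\]
\end{lemma}

\begin{proof}
(i) Under $P_\infty$, $J\sim\mathrm{NB}(r,\tilde\theta)$ and $H\mid J\sim\mathrm{NB}(r+J,\theta p)$. Since $P_\infty(J=n-i)\le C^iP_\infty(J=n)$, convolution with the Poisson law gives $v_n\asymp P_\infty(J=n)$. The second claim follows from $J\le\tD$.

(ii) The beta-binomial probabilities satisfy $P(D_i=0)=w_0(1+O(1/N))$ and
\[
\frac{P(D_i=d+1)}{P(D_i=d)}=\frac{d+r}{d+1}\cdot\frac{N-1-d}{N/\theta-2-d}.
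\]
The last factor is at most $\theta(1+C/N)$ for all $d$, and equals $\theta(1+O((1+d)/N))$ for $d\le L^2$. Hence $P(D_i=d)\lesssim w_d$ for all $d$, and $P(D_i=d)=w_d(1+O(\eN))$ for $d\le L^2$. Given $D$, the count $X$ is $\mathrm{Bin}(N-1-D,\lambda/N)$, and the tail bounds follow. On $\{D\le L^2,X\le L\}$ the two mass functions of $(J,H,X)$ agree up to a factor $1+O(\eN)$. The event $D>L^2$ has probability $O(e^{-cL^2})$ under both laws, which is $O(\eN v_n)$ for $n\le L$.

(iii) The pairs $(G_i,\tG_i)$ are independent, and $\mathbf t$ is independent of $G$ given $\tG$. This gives the first claim, and shows that the law of $(J,H)$ given $(\tG,\mathbf t)$ is its law given $\tD=n$. Given also $(J,H)$, the true influencers are a uniform $J$-subset of the reported ones and an independent uniform $H$-subset of the other $N-1-n$ subjects. For $H\le L^2$, none of them is treated with probability
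\[
\binom{n_0}{J}\binom nJ^{-1}(1-\bar t)^H+O(\eN).
\]
Now apply (ii) and the identity
\[
\binom{n_0}{j}\binom nj^{-1}P_\infty(X=n-j)=\frac{\lambda^{n_1}n_0!}{n!}P_\infty(X=n_0-j).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:geom}
(i) If $0\le x\le\theta p$ and $0<s\le s_*$, then $0\le a<\theta$.

(ii) If $p\ge p^*$, then $x^*\in(0,\theta p)$, $\omega(x^*,s_*)=\omega^*$, and $\omega(x,s_*)\le\omega^*-c|x-x^*|$ on $[0,\theta p]$.

(iii) The last two statements of Proposition \ref{prop:bern} hold.
\end{lemma}

\begin{proof}
(i) If $x=0$ then $a=0$. Otherwise $a>0$. The map $\phi$ sends $a$ and $1/a$ to $0$ and $\infty$, so these points are inverse with respect to the circle $|z-x|=s$. That is, $(a-x)(1/a-x)=s^2$. The function $y\mapsto(y-x)(1/y-x)$ increases on $(0,1)$, and at $y=\theta$ it exceeds $(\theta-\theta p)(1-\theta p)=s_*^2$. Hence $a<\theta$.

(ii) Fix $s=s_*$. From the definitions, $da/dx>0$ and $db/dx\ge0$. The quantity $\phi(\theta)=(\theta-a)/(1-a\theta)$ is positive, has negative derivative in $a$, and equals $a=|\phi(0)|$ exactly when $a=e^{-\ell}$. At $x=\theta p$ the disc contains $\theta$ but not $0$, because $\theta(1-p)<s_*\le\theta/2<\theta p$. So $\phi(\theta)<a$ there, and a unique $x_0\in(0,\theta p)$ has $a=e^{-\ell}$.

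On $[0,x_0]$ we have $\omega=\log(1/\phi(\theta))/\log(1/b)$, which has positive derivative in $x$. On $[x_0,\theta p]$ we have $\alpha=a$. Write $a=e^{-y}$, so that $b=e^{-y/\omega}$. Solving $\phi(x\pm s_*)=\pm b$ gives
\[
s_*=\frac{b(1-a^2)}{1-a^2b^2}=\frac{\sinh y}{\sinh(y+y/\omega)},\qquad x=\frac{a(1-b^2)}{1-a^2b^2}=\frac{\sinh(y/\omega)}{\sinh(y+y/\omega)}.
\]
At $y=\ell$ these equations give $\omega=\omega^*$ and $x_0=x^*$. The expression for $s_*$ has positive derivative in $\omega$. It has negative derivative in $y$, because $y\coth y$ is strictly increasing. Thus $d\omega/dy>0$ and $d\omega/dx<0$. On each of the two closed intervals the derivative is continuous and nonzero, which proves the inequality.

(iii) Put $\sigma=s_*/\theta$ and $y=1-\pi$. Then $\omega_\pi>1$ means that $py<\sigma\sqrt y$ and $py+\sigma\sqrt y>1$. These imply $1<2\sigma\sqrt y<2\sigma^2/p$. Conversely, if $2\sigma^2>p$, both hold for $y$ just below $\min\{1,\sigma^2/p^2\}$, since $p+\sigma>1$. The condition $2\sigma^2>p$ is the one stated. It defines an interval of $p$ starting at zero, and it fails strictly at $p^*$, where $2\sigma^2=1/2$.

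Now let $p\ge p^*$ and $x=\theta p(1-\pi)$. The function $\log|\phi|/\log b$ is harmonic between the disc and the unit circle, with boundary values one and zero. By the maximum principle, reducing the radius from $s_*$ strictly lowers it at every point of the open unit disc with $|z-x|\ge s_*$. Since $\omega(x,s_*)\le1$, the point of $\{0,\theta\}$ that attains $\alpha$ is such a point. Hence $\omega_\pi<\omega(x,s_*)\le\omega^*$.
\end{proof}

For a function on the unit circle with Fourier coefficients $f_j$, and for real $\nu$, let $\|f\|_\nu^2=\sum_{j\in\mathbb Z}(1+|j|)^\nu|f_j|^2$. We use the standard fact that Sobolev spaces are preserved by smooth multipliers $\psi$ and smooth diffeomorphisms $B$ of the circle:
\begin{equation}\label{eq:sob}
\|\psi\cdot(f\circ B)\|_\nu\le C\|f\|_\nu .
\end{equation}
Here $C$ depends only on $\nu$ and on bounds for finitely many derivatives of $\psi$, $B$ and $B^{-1}$. For $\nu\in\{0,2,4,\dots\}$ this is the chain rule, and other $\nu$ follow by interpolation and duality. Below, $B$ is always a M\"obius automorphism of the unit disc with $|B(0)|\le1-c$, and $\psi$ is analytic and bounded on a fixed annulus, so the constant is uniform.

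\section{Proof of the lower bounds}\label{app:lower}

For arbitrary designs take $\beta=1$, and for independent assignment take $\beta=1-\pi$. In both cases $s=s_*\sqrt\beta$. Let $\bar x=\theta p(1-\bar t)$ be the realized center. For a sequence $\delta$ with generating function $g$ as in (\ref{eq:g}), put
\[
I(x)=\|g(x+s\,\cdot)\|_{1-r}^2 .
\]

\subsection{Two outcome models that are hard to distinguish}

Let $M=N$ for binary outcomes and $M=N^{2/3}$ for normal outcomes. Given $\delta$ with $|\delta|\le1/4$, consider the two models with
\[
m_{00}(d)=\tfrac12\mp(M/N)^{1/2}\delta(d)
\]
and all other means equal to $1/2$. They give the same law to $(\tG,\mathbf t)$. Given $(\tG,\mathbf t)$, the outcomes are independent by Lemma \ref{lem:approx}(iii).

The $\chi^2$ divergence between the two conditional laws of $y_i$ is at most $C(M\bar\delta_i^2+1)/N$. For binary outcomes this holds because the success probabilities are $1/2\mp\bar\delta_i\in[1/4,3/4]$. For normal outcomes let $W=N^{-1/6}\delta(D_i)\one\{C_i=c_{00}\}$. At the point $1/2+y$, the two densities relative to $\mathrm N(1/2,1)$ are $E[e^{\mp Wy-W^2/2}\mid\tG,\mathbf t]$. Each is at least $e^{-|y|-1}$. Their difference is odd in $W$, so it is at most $2|y|N^{-1/6}|\bar\delta_i|+CN^{-1/2}e^{2|y|}$ in absolute value. Squaring and integrating gives the claim.

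The Kullback--Leibler divergence between the conditional laws of $\mathbf y$ is therefore bounded on any event $\mathcal A$, determined by $(\tG,\mathbf t)$, on which $N^{-1}\sum_i\bar\delta_i^2\lesssim1/M$. The two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$ \citep[Lemma 2.6]{tsybakov}. We apply this conditionally on $(\tG,\mathbf t)$ and use (\ref{eq:g}). Provided $|g(\theta)-g(0)|\gtrsim M^{-1/2}$, every estimator satisfies
\begin{equation}\label{eq:lecam}
\max_\pm E(\hat\tau-\tau)^2\gtrsim P(\mathcal A)\,\frac MN\,\{g(\theta)-g(0)\}^2 .
\end{equation}
Taking $\delta\equiv M^{-1/2}/4$ gives the bound $c/N$ under every design. It remains to treat exponents at most one.

\subsection{The information in any design}

Lemma \ref{lem:approx}(i), together with (\ref{eq:gf}) and (\ref{eq:sob}), gives
\begin{equation}\label{eq:info}
\sum_j\beta^jh_j^2/v_j\asymp\|e^{\lambda(R\zeta-1)}g(\bar x+s\zeta)\|_{1-r}^2\lesssim I(\bar x).
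\end{equation}

Let $N_n$ count the subjects with reported degree $n$. For a constant $\Lambda\ge4$, let $\mathcal E$ be the event that $N_n\le\Lambda Nv_n$ for all $n\le L$ and $N_n=0$ for all $n>L$. If $Nv_n\le1/\Lambda$, the $n$th inequality fails with probability at most $P(N_n\ge1)\le2Nv_n$. Otherwise it fails with probability at most $C/(\Lambda^2Nv_n)$, by Chebyshev's inequality. Each dyadic interval contains $O(1)$ of the numbers $v_n$, so these probabilities sum to $O(1/\Lambda)$. Also $NP(\tD_i>L)\to0$. We fix $\Lambda$ so that $P(\mathcal E)\ge1/2$.

Treated subjects have $\bar\delta_i=0$. For the others we use Lemma \ref{lem:approx}(iii), with $n_0!/n!\le1/n_1!$ and $v_n\gtrsim c^{n_1}v_{n_0}$. On $\mathcal E$, whatever the design,
\begin{equation}\label{eq:any}
\frac1N\sum_i\bar\delta_i^2\lesssim\sum_{n_0,n_1}\frac{\lambda^{2n_1}}{(n_1!)^2}\frac{h_{n_0}^2}{v_{n_0+n_1}}+\eN^2\lesssim I(\bar x)+\eN^2 ,
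\end{equation}
where the last step is (\ref{eq:info}) with $\beta=1$.

Under independent assignment, condition on $\mathbf t$ with $|\bar t-\pi|\le N^{-1/4}$. For $n\le L$, an untreated subject reports the counts $(n_0,n_1)$ with probability at most $Cv_n\binom n{n_1}(1-\pi)^{n_0}$. Since $\binom n{n_1}(n_0!/n!)^2\le1/(n_1!)^2$, the same calculation with $\beta=1-\pi$ gives
\begin{equation}\label{eq:indep}
E\Big[\frac1N\sum_i\bar\delta_i^2\Bigm|\mathbf t\Big]\lesssim I(\bar x)+\eN^2 .
\end{equation}

\subsection{The least favorable effects}

\begin{lemma}\label{lem:hard}
Let $x\in[0,\theta p]$ and $\omega=\omega(x,s)\le1$. For each of the bounds
\begin{align}
\{g(\theta)-g(0)\}^2&\gtrsim\Big(a+\frac1{\log M}\Big)(\log M)^{2r-1}(M\log^rM)^{-\omega},\label{eq:A}\\
\{g(\theta)-g(0)\}^2&\gtrsim M^{-1+c(1-\omega)}\log^rM,\label{eq:B}
\end{align}
there is a sequence $\delta$ that satisfies the bound, has $|\delta|\le1/4$, and has $I(x')\lesssim1/M$ for all $x'\in[0,\theta p]$ with $|x'-x|\le1/\log M$. The constants do not depend on $x$.
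\end{lemma}

\begin{proof}
We take
\[
g(z)=(1-z^2)\,Q(\phi(z)/b),
\]
where $Q$ is an odd polynomial with nonnegative coefficients and degree at most $2k$, for some $k\asymp\log M$. The Taylor coefficients $g_d$ determine $\delta$, and $|\delta(d)|\asymp(1+d)^{1-r}|g_d|$. By Lemma \ref{lem:geom}(i), $\phi(0)\le0<\phi(\theta)$, so
\begin{equation}\label{eq:sep}
g(\theta)-g(0)\ge(1-\theta^2)\,Q(\alpha/b).
\end{equation}

The M\"obius map $\zeta\mapsto\phi(x'+s\zeta)/b$ sends the unit disc to a disc whose real diameter has endpoints $\pm1+O(1/k)$. It therefore equals $\epsilon_1+(1+\epsilon_2)B(\zeta)$, where $\epsilon_1,\epsilon_2=O(1/k)$ and $B$ is an automorphism with $|B(0)|\le1-c$. On polynomials of degree at most $2k$, differentiation has operator norm $O(k)$ for $\|\cdot\|_{1-r}$. By Taylor's formula, translation by $\epsilon_1$ has norm $e^{O(k|\epsilon_1|)}=O(1)$. Dilation by $1+\epsilon_2$ also has norm $O(1)$. Then (\ref{eq:sob}) gives
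\begin{equation}\label{eq:IQ}
I(x')\lesssim\|Q\|_{1-r}^2 .
\end{equation}

\emph{Case 1: the bound (\ref{eq:A}).} Let $k$ be the least odd integer with $b^{2k}\le1/(M\log^rM)$. For a small constant $\eta>0$, let
\[
Q(z)=\eta(1+ak)^{1/2}k^{r-1}b^kz^k .
\]
Then $\|Q\|_{1-r}^2\lesssim k^rb^{2k}\lesssim1/M$. Since $\alpha=b^\omega$, (\ref{eq:sep}) gives (\ref{eq:A}). To get $|\delta|\le1/4$ for small $\eta$, it suffices to show that the coefficients $f_d$ of $(1-z^2)\phi(z)^k$ satisfy
\begin{equation}\label{eq:coef}
|f_d|\lesssim(1+ak)^{-1/2}\ \text{ for all }d,\qquad|f_d|\lesssim e^{-c(k+d)}\ \text{ for }d\notin[k/C,Ck].
\end{equation}
The second bound follows from Cauchy's estimate. For small $d$ use the circle $|z|=1/2$, where $|\phi|\le1-c$. For large $d$ use $|z|=\theta^{-1/2}$, where $\phi$ is bounded.

The first bound is the reason for the factor $1-z^2$, an idea taken from \citet{szehr}. We give a proof because we need uniformity in $a$. Clearly $|f_d|\le2$, so assume $ak\ge1$. Write $\phi(e^{\mathrm iu})=e^{\mathrm i\vartheta(u)}$. Then $\vartheta'(u)=(1-a^2)/(1-2a\cos u+a^2)$, so $|\vartheta''(u)|\gtrsim a|\sin u|$. Van der Corput's lemma \citep[Chapter VIII, \S1.2]{stein} states that, on an interval,
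\[
\Big|\int\psi e^{\mathrm i\Phi}\Big|\le C(\min|\Phi''|)^{-1/2}\Big(\sup|\psi|+\int|\psi'|\Big).
\]
Apply it with $\Phi(u)=k\vartheta(u)-du$ and $\psi(u)=1-e^{2\mathrm iu}$. Within a period, the set $2^{-j-1}<|\sin u|\le2^{-j}$ consists of at most four intervals of length $O(2^{-j})$, on which $|\psi|=O(2^{-j})$. It contributes $O((ak2^{-j})^{-1/2}2^{-j})$ to $f_d$. Summing over $j\ge0$ proves (\ref{eq:coef}).

\emph{Case 2: the bound (\ref{eq:B}).} For a small constant $\eta>0$, let $k=\lceil\eta\log M\rceil$ and
\[
Q(z)=M^{-1/2}k^{r/2-1}\sum_{k\le j\le2k,\ j\text{ odd}}z^j .
\]
Then $\|Q\|_{1-r}^2\lesssim1/M$. Since $\alpha/b=b^{\omega-1}\ge1$, we have $Q(\alpha/b)\gtrsim M^{-1/2}k^{r/2}b^{-k(1-\omega)}$, which gives (\ref{eq:B}). By (\ref{eq:sob}) with $B=\phi$,
\[
\sup_d|\delta(d)|\lesssim\|g\|_{2-2r}\lesssim M^{-1/2}k^Cb^{-2k}.
\]
As $b\ge s$, this tends to zero uniformly in $x$ when $\eta$ is small. In both cases (\ref{eq:IQ}) gives the bound on $I(x')$.
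\end{proof}

\subsection{Completing the argument}

Consider first independent assignment with $\omega_\pi\le1$. Apply Lemma \ref{lem:hard} at $x=\theta p(1-\pi)$, where $a>0$. Use (\ref{eq:A}) if $\omega_\pi<1$ and (\ref{eq:B}) if $\omega_\pi=1$. By (\ref{eq:indep}) and Markov's inequality, there is an event $\mathcal A$ as in (\ref{eq:lecam}) with probability at least $1/2$. This proves the lower bound in Proposition \ref{prop:bern}.

Now fix an arbitrary design and let $p\ge p^*$. The center $\bar x$ may be random, but its law does not depend on the outcome model. Consider the points $x_j=x^*+j/\log M$, $j\in\mathbb Z$, that lie in $[0,\theta p]$. The events
\[
\mathcal A_j=\mathcal E\cap\{|\bar x-x_j|\le1/\log M\}
\]
cover $\mathcal E$, so some $j$ has $P(\mathcal A_j)\gtrsim(1+|j|)^{-2}$. Apply Lemma \ref{lem:hard} at this $x_j$, using (\ref{eq:A}) if $\omega^*<1$ and (\ref{eq:B}) if $\omega^*=1$. By (\ref{eq:any}), the event $\mathcal A_j$ may be used in (\ref{eq:lecam}).

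Lemma \ref{lem:geom}(ii) gives $\omega(x_j,s_*)\le\omega^*-c|j|/\log M$. Moreover, either $a\ge e^{-\ell}/2$ at $x_j$, or $|j|\gtrsim\log M$. In both cases $a+1/\log M\gtrsim1/(1+|j|)$. Hence
\[
\{g(\theta)-g(0)\}^2\gtrsim\frac{e^{c|j|}}{1+|j|}\Psi_M(\omega^*),
\]
and (\ref{eq:lecam}) yields
\[
\max_\pm E(\hat\tau-\tau)^2\gtrsim\frac{e^{c|j|}}{(1+|j|)^3}\,\frac MN\Psi_M(\omega^*)\gtrsim\frac MN\Psi_M(\omega^*).
\]
The choices $M=N$ and $M=N^{2/3}$ give the lower bounds in Propositions \ref{prop:all} and \ref{prop:norm}. \qed

\medskip
\emph{Shape restrictions.} For binary outcomes the argument is unchanged if the baseline $1/2$ is replaced by $2/3-1/(3+3d)$, since all success probabilities stay in $[1/12,11/12]$. By (\ref{eq:coef}), the sequence of Case 1 has $|\delta(d)|\lesssim k^3(1+d)^{-3}$. After multiplying it by $ck^{-3}$, both models have increasing and concave means. For $p>p^*$ the risk over such means is therefore at least $c\Psi_N(\omega^*)/\log^6N$.

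\section{Proof of the upper bounds}\label{app:upper}

We first bound the approximation error and the size of the weights. The kernel $K_{z_0}$ comes from the classical Hermite formula for rational interpolation \citep{walsh}.

\begin{lemma}\label{lem:weights}
Let $V_k=\sum_{i=1}^ki^{r-1}(\alpha/b)^{2i}$. For $|\delta|\le1$ and $k\ge1$, locally uniformly in $(p,\lambda,\pi)$,
\[
\Big|g(\theta)-g(0)-\sum_n\gamma_nT_n\Big|\lesssim k^{r-1/2}\alpha^k,\qquad\sum_nv_n\beta^{-n}\gamma_n^2\lesssim V_k .
\]
\end{lemma}

\begin{proof}
Let $z_0\in\{0,\theta\}$. Summing a geometric series gives
\begin{equation}\label{eq:K}
K_{z_0}(z)=\frac{1-a^2}{(1-az)(1-az_0)}\sum_{i=1}^k\frac{\phi(z_0)^{i-1}}{\phi(z)^i}.
\end{equation}
The only pole in the closed unit disc is $a$, which lies inside the circle $|z-x|=s$.

Let $f(z)=\phi(z)^k/(1-z_0z)=\sum_df_dz^d$. Integrating $z^dK_{z_0}$ over the unit circle, where $1/\phi=\bar\phi$, gives
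\begin{equation}\label{eq:rem}
z_0^d-\Res_{z=a}z^dK_{z_0}(z)=\phi(z_0)^kf_d .
\end{equation}
By (\ref{eq:sob}), $\|f\|_\nu\lesssim k^{\nu/2}$. Splitting at $d=k$ and using the Cauchy--Schwarz inequality,
\[
\sum_d(1+d)^{r-1}|f_d|\lesssim k^{1/2}\|f\|_{2r-2}+k^{-1/2}\|f\|_{2r}\lesssim k^{r-1/2}.
\]
Write $g(x+s\zeta)=\sum_j\check g_j\zeta^j$, so that the residue of $g\,(K_\theta-K_0)$ at $a$ is $\sum_j\kappa_j\check g_j$. Multiply (\ref{eq:rem}) by $g_d=O((1+d)^{r-1})$ and sum over $d$. This gives
\[
\Big|g(\theta)-g(0)-\sum_{j\ge0}\kappa_j\check g_j\Big|\lesssim k^{r-1/2}\alpha^k .
\]
The term $j=0$ may be dropped, because $\check g_0=g(x)=O(1)$ and (\ref{eq:rem}) with $d=0$ gives $|\kappa_0|\lesssim k^{r-1/2}\alpha^k$. By (\ref{eq:T}), for $j\ge1$,
\[
\{1-(1-\pi)^j\}\check g_j=e^\lambda R^j\sum_{n=1}^j\frac{(-\lambda)^{j-n}}{(j-n)!}T_n .
\]
Exchanging sums gives $\sum_{j\ge1}\kappa_j\check g_j=\sum_n\gamma_nT_n$. The exchange is justified by $|T_n|\le v_n$ and the bounds that follow, which hold with absolute values inside (\ref{eq:gamma}).

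Computing the residue on $|z-x|=s$ shows that $\kappa_j$ is the Fourier coefficient of index $-j$ of $s\zeta(K_\theta-K_0)(x+s\zeta)$. Apply (\ref{eq:sob}) to (\ref{eq:K}) with $B(\zeta)=\phi(x+s\zeta)/b$. Since $|\phi(z_0)|\le\alpha$ and $\alpha\ge e^{-\ell}$, we get $\sum_j(1+j)^{r-1}\kappa_j^2\lesssim V_k$. Finally,
\[
v_n\beta^{-n}\asymp(1+n)^{r-1}R^{-2n},\qquad R^{-n}|\gamma_n|\le\frac{e^\lambda}\pi\sum_{i\ge0}\frac{(\lambda R)^i}{i!}|\kappa_{n+i}|,
\]
and $(1+n)^{r-1}\le(1+i)^{|r-1|}(1+n+i)^{r-1}$. Minkowski's inequality gives the second claim.
\end{proof}

\emph{Exceptional events.} Since $|\hat\tau-\tau|\le2$, events of probability $O(1/N)$ can be ignored. Let $\Delta=|\hat p-p|+|\hat\lambda-\lambda|$. By Lemma \ref{lem:approx}(ii), the sample moments in step 1 differ from their limits by $O(N^{-1/2})$ in fourth mean. The solution of the moment equations is locally Lipschitz. Hence $\Delta\le N^{-1/4}$ outside an event of probability $O(1/N)$, and $E[\Delta^2;\Delta\le N^{-1/4}]\lesssim1/N$. The same two statements hold for $|\bar t-\pi|$.

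Step 2 withholds treatment from at most $(1/2+o(1))(1-\pi)N$ subjects in expectation. By Chebyshev's inequality it fails with probability $O(1/N)$. Under independent assignment, $|U|\gtrsim N$ outside an event of probability $O(1/N)$.

From now on we condition on the columns of $\tG$ used in step 1, which fixes the weights. The center chosen in step 2 is locally Lipschitz in $\hat p$, since both of its definitions equal $\theta/2$ at $p^*$. As $k\asymp\log N$, replacing $\hat p$ by $p$ changes $\alpha^k$, $b^k$ and $V_k$ only by bounded factors.

\emph{Estimated error rates.} The derivatives of $v_n$ and $T_n$ in $p$ and $\pi$ are at most $CE_\infty[D\one\{\tD=n\}]$ in absolute value, and those in $\lambda$ are at most $v_{n-1}+v_n$. By Lemma \ref{lem:approx}(i), all are $O((1+n)v_n)$. For $n\le L$, it follows that $v_n$ changes by a bounded factor between $(p,\lambda)$ and $(\hat p,\hat\lambda)$. The Cauchy--Schwarz inequality and Lemma \ref{lem:weights} then give
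\begin{equation}\label{eq:plug}
\sum_{n\le L}|\gamma_n|\,\big|T_n(p,\lambda,\bar t)-T_n(\hat p,\hat\lambda,\pi)\big|\lesssim V_k^{1/2}(\Delta+|\bar t-\pi|).
\end{equation}
In the same way, $\sum_{n>L}|\gamma_nT_n(\hat p,\hat\lambda,\pi)|\lesssim V_k^{1/2}e^{-cL}$.

\emph{Sampling error.} Write $\gamma^L_n=\gamma_n\one\{n\le L\}$. The assignment does not depend on the columns of subjects in $U$. Given $\mathbf t$, the $Z_i$ with $i\in U$ are therefore independent and identically distributed, with second moment $O(V_k)$. Given also $(J,H,X)$, such a subject is unexposed with probability $(1-\bar t)^D+O(D^2/N)$. By Lemma \ref{lem:approx}(ii), the mean of $Z_i$ is within $O(V_k^{1/2}\eN)$ of
\begin{equation}\label{eq:U}
E_\infty\big[\gamma^L_{\tD}\{m_{01}(D)-\delta(D)(1-\bar t)^D\}\big].
\end{equation}
The average over $U$ thus has mean squared distance $O(V_k/N)$ from (\ref{eq:U}).

When step 2 succeeds, $\bar t=\lfloor\pi N\rfloor/N$ and every $i\in S$ is shielded. Given $(\tG,\mathbf t)$, these outcomes are independent with bounded variances. By Lemma \ref{lem:approx}(ii) and (iii) with $n_1=0$, the mean at reported degree $n\le L$ is within $O(\eN)$ of $E_\infty[m_{01}(D)-\delta(D)(1-\bar t)^H\mid\tD=n]$. This is a fixed function of $n$, and the $\tD_i$, $i\in S$, are independent and identically distributed. The average over $S$ thus has mean squared distance $O(V_k/N)$ from
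\begin{equation}\label{eq:S}
E_\infty\big[\gamma^L_{\tD}\{m_{01}(D)-\delta(D)(1-\bar t)^H\}\big].
\end{equation}

Under independent assignment, the inverse probability weighted terms are independent and identically distributed given $\mathbf t$. By the same lemma their mean is within $O(V_k^{1/2}\eN)$ of (\ref{eq:S}). Their denominators are $\asymp(1-\pi)^n=\beta^n$ for $n\le L$, so their second moment is $O(V_k)$ by Lemma \ref{lem:weights}. The same conclusion follows.

\emph{Combining the errors.} The difference of (\ref{eq:U}) and (\ref{eq:S}) is $\sum_{n\le L}\gamma_nT_n(p,\lambda,\bar t)$. The function $g$ does not depend on the error rates, so Lemma \ref{lem:weights} applies at $(\hat p,\hat\lambda,\pi)$. Together with (\ref{eq:g}) and (\ref{eq:plug}), it gives, uniformly over $\mathcal F$,
\[
E(\hat\tau-\tau)^2\lesssim k^{2r-1}\alpha^{2k}+\frac{1+V_k}N .
\]
Here $k\asymp\log N$, $b^{2k}\asymp1/(Nk^r)$ and $\alpha=b^\omega$, with $\omega=\omega(x,s)$ evaluated at the true $p$. There are three cases.
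\begin{itemize}
\item If $\omega>1$, then $V_k=O(1)$ and the first term is $o(1/N)$.
\item If $\omega=1$, then $V_k\asymp k^r$ and the first term is of order $k^{r-1}/N$.
\item If $\omega<1$, then $V_k\asymp k^{r-1}(\alpha/b)^{2k}$, and both terms are of order $k^{2r-1}(Nk^r)^{-\omega}$.
\end{itemize}
In each case the risk is $O(\Psi_N(\omega))$. Under independent assignment, $\omega=\omega_\pi$. Under the design of Section \ref{sec:est}, $\omega>1$ if $p<p^*$, and otherwise $\omega=\omega^*$ by Lemma \ref{lem:geom}(ii). This proves the upper bounds in Propositions \ref{prop:all} and \ref{prop:bern}. \qed

\end{document}
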